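# How Expensive Must Features Be for Efficient Online Regression?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns online linear regression with costly features, introduced by Zolghadr et al. ([2]) and closely related to Kale's online sparse regression problem ([1]). The learner pays for each feature it observes. It competes with the best linear predictor, which also pays for its features. Feature vectors and competing predictors lie in the Euclidean unit ball of $\mathbb R^d$.

The manuscript [3] argues that no efficient learner has regret $\mathrm{poly}(d)T^{1-\epsilon}$ unless NP ⊆ BPP. Its reduction sets every price to $d^{-10}$. On the other hand, if every price is $c$, then the best predictor uses at most $1/c$ features. This leaves $d^{O(1/c)}$ supports, which is polynomial for constant $c$. We ask at which price the problem becomes tractable.

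The answer is $1/\log^2 d$. With equal prices $c=\Omega(1/\log^2 d)$, we obtain regret $\mathrm{poly}(d)\sqrt T$ in polynomial time on every sequence of examples. Under the randomized Exponential Time Hypothesis (rETH), even regret $\mathrm{poly}(d)T^{1-\epsilon}$ is impossible in polynomial time for efficiently computable prices with $d^{-O(1)}\le c=o(1/\log^2 d)$. For proper learners, which must predict with vectors from the unit ball, the threshold is $1/\log d$ instead.

These thresholds follow from a result about unequal prices. Define

$$h_2=\max\{j:\text{at least } j\text{ prices are at most }1/j^2\},$$
$$h_1=\max\{j:\text{at least } j\text{ prices are at most }1/j\}.$$

For every price list, time $2^{O(h_2)}\mathrm{poly}(d,T)$ suffices, and $2^{O(h_1)}\mathrm{poly}(d,T)$ suffices for a proper learner. Under rETH, each exponent is optimal up to a constant factor for *every* efficiently computable family of price lists, provided that the prices are at least inverse polynomial and that the relevant index is $\omega(\log d)$ and at most doubles from $d$ to $d+1$.

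The algorithm of [2] already has $\sqrt T$ regret, but it runs exponential weights over a discretization of the predictors. Our contribution is the running time, and we have not optimized the power of $d$ in the regret. For Kale's problem, Foster, Kale and Karloff ([4]) proved hardness, and efficient algorithms are known under conditions on the data ([5], [6]). The recent algorithms of Cao et al. ([7]) need no such conditions, but enumerate all supports. We know of no earlier work that determines the complexity in terms of the prices.

We borrow several tools. Sampling and reweighting coordinates goes back to Maurey (see [8]). Counting integer partitions to get subexponential time appears in [9]. The online part adapts the infeasible projection method of [10], [11] and [12], and uses implicit exploration ([13]). The random sign construction in Section 4 comes from [3] and [4].

## 2 Model and Theorem

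There are $d$ features with known prices $c_1,\dots,c_d\in[0,1]$. Write $c(I)=\sum_{i\in I}c_i$. An adversary fixes in advance examples $(x_t,y_t)$ with $\|x_t\|_2\le1$ and $|y_t|\le1$. In round $t=1,\dots,T$, the learner:

- buys a set $I_t\subseteq[d]$, all at once, and sees those coordinates of $x_t$;
- predicts $\hat y_t\in[-1,1]$;
- sees $y_t$ and is charged $(\hat y_t-y_t)^2+c(I_t)$.

The regret is

$$\mathbb E\sum_{t=1}^T\big[(\hat y_t-y_t)^2+c(I_t)\big]-\min_{\|w\|_2\le1}\sum_{t=1}^T\big[(w\cdot x_t-y_t)^2+c(\operatorname{supp}w)\big].$$

The learner knows $T$; the doubling trick removes this assumption. Following [3], a learner is an *SREA* (sublinear regret efficient algorithm) if it has regret $\mathrm{poly}(d)T^{1-\epsilon}$ for some fixed $\epsilon>0$ and takes $\mathrm{poly}(d,T)$ time per round.

Note that $1\le h_2\le h_1\le d$. If all prices equal $c>0$, then

$$h_2=\min\{d,\lfloor c^{-1/2}\rfloor\},\qquad h_1=\min\{d,\lfloor c^{-1}\rfloor\}.\tag{1}$$

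**Theorem 2.1** *There is a learner that, for every price list, has regret $O(d^{5/2}h_2\sqrt T)$ and takes $2^{O(h_2)}\mathrm{poly}(d,T)$ time per round. In particular, it is an SREA whenever $h_2=O(\log d)$.*

## 3 Proof

A feature that contributes little compared to its price can be bought only occasionally and scaled up when bought. Optimizing over such features is a convex problem. The remaining features must be guessed, but the two norm bounds leave only $2^{O(h_2)}$ possibilities.

The candidates depend on the second moments of the data, which are unknown and may change over time. We therefore first construct a short list of strategies for each possible moment matrix, and then use these lists online.

### 3.1 Algorithm

Set

$$h=h_2,\qquad \tau=(h+1)^{-2},\qquad C=\{i:c_i\le\tau\},\qquad \kappa=\frac{\tau}{4d},\qquad\delta=T^{-1/2}.$$

The maximality of $h$ gives $|C|\le h$.

Let $\mathcal M$ be the set of positive semidefinite matrices indexed by $\{0,\dots,d\}$ with $M_{00}\le1$ and $\sum_{i\ge1}M_{ii}\le1$. Their entries lie in $[-1,1]$. The matrix $M_t=(y_t,x_t)(y_t,x_t)^\top$ belongs to $\mathcal M$. For $v\in\mathbb R^d$, put

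$$\bar v=(-1,v),\qquad Q_M(v)=\bar v^\top M\bar v,\qquad F_M(v)=Q_M(v)+c(\operatorname{supp}v).$$

Thus a competitor $w$ loses $F_{M_t}(w)$ in round $t$.

A *plan* $\pi$ is a distribution over pairs $(I,v)$ with $\operatorname{supp}v\subseteq I$ and $\|v\|_\infty\le1/\kappa$. To play it, draw $(I,v)$, buy $I$, and predict $v\cdot x_t$ clipped to $[-1,1]$. Define

$$L_M(\pi)=\mathbb E_\pi[Q_M(v)+c(I)].$$

Clipping cannot increase the error, so the expected loss in round $t$ is at most $L_{M_t}(\pi)$.

**The list of a matrix.** Given $M\in\mathcal M$, let $\sigma_i=\sqrt{M_{ii}}$. Sort the features by nonincreasing $\sigma_i$, and let $\operatorname{rk}(i)$ be the position of $i$. Since $\sum_{i\ge1}\sigma_i^2\le1$,

$$\operatorname{rk}(i)\,\sigma_i^2\le1.\tag{2}$$

Call $H\subseteq[d]$ *admissible* if

$$\sum_{i\in H\setminus C}\operatorname{rk}(i)\le64(h+1)^2.$$

The list of $M$ contains two plans for each admissible $H$.

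- **The fixed plan.** Minimize $Q_M$ to within $\delta$ over vectors in the unit ball supported in $H$. Always play $(H,v)$, where $v$ is the result.

- **The sampling plan.** Let $R=[d]\setminus(H\cup C)$. Over vectors in the unit ball supported in $H\cup R$, minimize to within $\delta$ the convex function
$$G_H(v)=Q_M(v)+c(H)+2\sum_{i\in R}\sqrt{c_i}\,\sigma_i|v_i|.$$
For the resulting $v$, select each $i\in R$ independently with probability
$$p_i=\min\{1,\ \kappa+\sigma_i|v_i|/\sqrt{c_i}\}.$$
Use the vector $\tilde v$ that equals $v_i$ on $H$, equals $v_i/p_i$ on the selected features, and is zero elsewhere. Buy $H$ and the selected features. Independently, with probability $\kappa$, buy all other features too.

**Linear coordinates.** We use $N=2(d+1)^2+d$ coordinates, indexed by the triples $(i,j,\pm)$ with $0\le i,j\le d$ and by the features $i\in[d]$. For $\|w\|_2\le1$, define $u(w)\in[0,1]^N$ and $\ell(M)\in[-1,1]^N$ by

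$$u(w)_{ij\pm}=\max\{\pm\bar w_i\bar w_j,0\},\qquad \ell(M)_{ij\pm}=\pm M_{ij},$$
$$u(w)_i=\mathbf 1[w_i\ne0],\qquad \ell(M)_i=c_i.$$

Then $F_M(w)=u(w)\cdot\ell(M)$.

Let $K_{ij\pm}=\{i,j\}\setminus\{0\}$ and $K_i=\emptyset$. At the end of round $t$, the learner knows coordinate $e$ of $\ell(M_t)$ whenever $K_e\subseteq I_t$. Write $q_e(\pi)=\Pr_\pi(K_e\subseteq I)$.

For $\theta=(M,\beta)$ in the convex set $\Theta=\mathcal M\times[0,2]^N$, define

$$g(\theta)=\ell(M)-\beta,\qquad \Phi(\pi,\theta)=L_M(\pi)-\kappa^{-1}q(\pi)\cdot\beta.$$

Both are affine in $\theta$. The vector $\beta$ acts as a reward for observing coordinates. The *response* to $\theta$ is a plan in the list of $M$ that minimizes $\Phi(\cdot,\theta)$.

**The learner.** Set

$$\eta=\sqrt{\kappa/T},\qquad \alpha=\frac{\delta}{18N},\qquad B=\left\lceil\Big(\frac{8N}{\kappa^2\delta}\Big)^2\right\rceil.$$

The learner keeps a vector $z\in(0,1]^N$, initially all ones. To *update by* $a\in\mathbb R^N$ means to replace each $z_e$ by $\min\{1,z_e\exp(-a_e)\}$. Round $t$ has three steps.

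1. Run a *pass* of $B$ steps of projected online gradient ascent on $\Theta$, with step size $\kappa^2/\sqrt B$ and starting point $0$. At the iterate $\theta_s$, compute the response $\pi_s$ and use the affine function
$$f_s(\theta)=\Phi(\pi_s,\theta)-z\cdot g(\theta).$$
If $f_s(\theta_s)>2\delta$, make a *correction*: update by $-\alpha g(\theta_s)$ and restart the pass.

2. When a pass ends with no correction, play the uniform mixture $\pi$ of $\pi_1,\dots,\pi_B$.

3. Update by $\eta\hat\ell$, where
$$\tilde q_e=\max\{q_e(\pi),\kappa z_e\}+\eta,\qquad \hat\ell_e=\frac{(\ell(M_t)_e+1)\,\mathbf 1[K_e\subseteq I_t]}{\tilde q_e}-1.$$

### 3.2 Analysis

Theorem 2.1 follows from three claims.

**Claim A: The list contains a substitute for every predictor.** *For every $M\in\mathcal M$ and $\|w\|_2\le1$, some plan in the list of $M$ satisfies $L_M(\pi)\le F_M(w)+\delta$ and buys all of $\operatorname{supp}w$ with probability at least $\kappa$.*

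*Proof.* Let $S=\operatorname{supp}w$. Call $i\in S\setminus C$ *light* if $\sigma_i|w_i|\le\sqrt{c_i}/4$. Let $H$ consist of the features of $S$ that are not light.

For $i\in H\setminus C$ we have $\sigma_i^2w_i^2>\tau/16$, so (2) gives $\operatorname{rk}(i)\le16w_i^2/\tau$. These ranks sum to at most $16(h+1)^2$. Hence $H$ is admissible.

If $H=S$, the fixed plan of $H$ has both properties. Otherwise, consider the sampling plan of $H$. The coordinates of $\tilde v$ are independent and $\mathbb E\tilde v=v$, so

$$L_M(\pi)\le Q_M(v)+c(H)+\kappa d+\sum_{i\in R}\Big[\sigma_i^2v_i^2\Big(\frac1{p_i}-1\Big)+c_ip_i\Big].$$

The first term in the bracket vanishes if $p_i=1$, and is otherwise at most $\sqrt{c_i}\sigma_i|v_i|$. The second is at most $\kappa+\sqrt{c_i}\sigma_i|v_i|$. Therefore

$$L_M(\pi)\le G_H(v)+2\kappa d=G_H(v)+\tau/2.$$

The vector $w$ is feasible for the minimization of $G_H$. There is at least one light feature, and its price exceeds $\tau$. Thus

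$$G_H(v)-\delta\le G_H(w)\le F_M(w)-\tfrac12c(S\setminus H)\le F_M(w)-\tau/2.$$

This proves the loss bound. The plan buys every feature with probability at least $\kappa$. ∎

If $u(w)_e>0$, then $K_e\subseteq\operatorname{supp}w$. So the plan in Claim A has $q(\pi)\ge\kappa u(w)$ in every coordinate. Consequently, the response $\pi$ to any $\theta\in\Theta$ satisfies

$$\Phi(\pi,\theta)\le u(w)\cdot g(\theta)+\delta\qquad\text{for all }\|w\|_2\le1.\tag{3}$$

For the other two claims, fix a best predictor $w$ for the sequence, and let $u=u(w)$. With $0\ln0=0$, define

$$D(z)=\sum_e\big[u_e\ln(u_e/z_e)-u_e+z_e\big].$$

This potential is nonnegative and initially at most $N$. If $z'$ results from an update by $a$ with all $a_e\ge-1$, then

$$D(z')-D(z)\le(u-z)\cdot a+\sum_ez_ea_e^2.\tag{4}$$

Without the truncation at $1$, this follows from $\exp(-a_e)\le1-a_e+a_e^2$. The truncation cannot increase $D$, because $u_e\le1$.

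**Claim B: Each round takes $2^{O(h)}\mathrm{poly}(d,T)$ time.**

*Proof.* For any $\lambda>0$, the number of sets of positive integers with sum at most $n$ is at most

$$\exp(\lambda n)\prod_{j\ge1}\big(1+\exp(-\lambda j)\big)\le\exp(\lambda n+1/\lambda).$$

Take $n=64(h+1)^2$ and $\lambda=n^{-1/2}$. Counting the choices of $H\cap C$ as well, we get at most $2^h\exp(16(h+1))$ admissible sets. They are closed under taking subsets, so depth first search enumerates them with polynomial work per set.

Each plan requires minimizing an $O(1)$-Lipschitz convex function over a ball to within $\delta$. The subgradient method does this in $\mathrm{poly}(d,T)$ time. The coefficients of $\Phi(\pi,\cdot)$ are given by first and second moments of the plan, which have closed forms. So a response takes $2^{O(h)}\mathrm{poly}(d,T)$ time. Projection onto $\Theta$ is a convex program of polynomial size.

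It remains to count the corrections. At a correction, (3) gives $(u-z)\cdot g(\theta_s)>\delta$. Since $\|g(\theta_s)\|_\infty\le3$, inequality (4) shows that $D$ decreases by at least

$$\alpha\delta-9\alpha^2N=\frac{\delta^2}{36N}.$$

In step 3 we have $\eta\hat\ell_e\in[-1,2]$, so $D$ increases by at most $6N$. The whole run therefore has at most $36N^2(1+6T)/\delta^2$ corrections. Since $1/\kappa=O(d^3)$, the length $B$ of a pass is also polynomial.

Finite precision suffices. There are polynomially many updates, so $z_e\ge\exp(-\mathrm{poly}(d,T))$ throughout. Keep $\mathrm{poly}(d,T)$ bits in all numerical steps, and round iterates to feasible points. This adds only exponentially small errors to polynomially many uses of the inequalities in this section. ∎

**Claim C: The regret is at most $8N\sqrt{T/\kappa}+3\sqrt T$.**

*Proof.* We use the standard bound for online gradient ascent ([14]). On a convex set of diameter at most $r$, with gradient norms at most $G$ and step size $r/(G\sqrt B)$, its average regret over $B$ steps is at most $rG/\sqrt B$.

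Our set $\Theta$ has at most $2N$ coordinates, each within an interval of length $2$. Each coordinate of $\nabla f_s$ has absolute value at most $2/\kappa^2$. We may thus take $r=2\sqrt{2N}$ and $G=2\sqrt{2N}/\kappa^2$, which gives average regret at most $\delta$. Hence, at step 2,

$$\Phi(\pi,\theta)-z\cdot g(\theta)\le3\delta\qquad\text{for all }\theta\in\Theta.$$

Write $\ell=\ell(M_t)$, $q=q(\pi)$ and $b_e=\max\{z_e-q_e/\kappa,0\}$. Choose $M=M_t$, with $\beta_e=2$ where $b_e>0$ and $\beta_e=0$ elsewhere. This gives

$$L_{M_t}(\pi)\le z\cdot\ell-2\sum_eb_e+3\delta.\tag{5}$$

Let $\mathbb E_t$ denote expectation given the earlier rounds. We have $\tilde q_e-q_e=\kappa b_e+\eta$ and $z_e/\tilde q_e\le1/\kappa$. Therefore

$$\ell_e-\mathbb E_t\hat\ell_e=(\ell_e+1)\frac{\kappa b_e+\eta}{\tilde q_e}\ge0,\qquad z_e(\ell_e-\mathbb E_t\hat\ell_e)\le2b_e+\frac{2\eta}\kappa,$$

$$z_e\,\mathbb E_t\hat\ell_e^{\,2}\le z_e\Big(1+\frac4{\tilde q_e}\Big)\le\frac5\kappa.$$

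The terms $b_e$ in the bias cancel those in (5). Let $z'$ be the vector after step 3. Using (4) for the second inequality,

$$\begin{aligned}L_{M_t}(\pi)-F_{M_t}(w)&\le(z-u)\cdot\mathbb E_t\hat\ell+\frac{2\eta N}\kappa+3\delta\\&\le\frac{D(z)-\mathbb E_tD(z')}\eta+\frac{7\eta N}\kappa+3\delta.\end{aligned}$$

Corrections only decrease $D$. Taking expectations and summing over the rounds bounds the regret by

$$\frac N\eta+\frac{7\eta NT}\kappa+3\delta T=8N\sqrt{T/\kappa}+3\sqrt T.\qquad∎$$

Since $N=O(d^2)$ and $1/\kappa=4d(h+1)^2$, Theorem 2.1 follows.

## 4 Showing Impossibility when Many Features are Cheap

We now show that $h_2$ is the right parameter even when the prices are fixed beforehand and the reduction cannot choose them.

A *price family* specifies a list of rational prices in $[1/\mathrm{poly}(d),1]$ for each $d$, computable in $\mathrm{poly}(d)$ time. Its indices are denoted by $h_2(d)$ and $h_1(d)$.

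The hypothesis rETH says that, for some $s>0$, no randomized algorithm with error at most $1/3$ decides 3SAT on $n$ variables in time $O(2^{sn})$. By the sparsification lemma ([15]), it implies the same statement, with another constant, when $n$ is replaced by the number of variables plus the number of clauses. We call this number the *size* of the formula.

**Theorem 4.1** *Assume rETH. There is a constant $\gamma>0$ such that the following holds for every price family with $h_2(d)/\log d\to\infty$.*

1. *There is no SREA for the family.*
2. *If also $h_2(d+1)\le2h_2(d)$ for all large $d$, then no learner with regret $\mathrm{poly}(d)T^{1-\epsilon}$, for any fixed $\epsilon>0$, runs in $2^{\gamma h_2(d)}\mathrm{poly}(d,T)$ time per round.*

### Proof

We turn a formula into a set system, turn the set system into a distribution of examples, and use the learner to test that distribution. The first step is a standard encoding.

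**Claim D: A formula gives a set system of linear size.** *From a 3CNF formula of size $k$, we can construct in polynomial time $n\le7k$ sets $U_1,\dots,U_n$ on $m\le7k$ elements. Each element lies in at least one and at most seven sets. If the formula is satisfiable, some $k$ sets form an exact cover. Otherwise there is no exact cover, and every cover has more than $k$ sets.*

*Proof.* We may assume that clauses are nonempty and have distinct variables. The elements are the variables $X$, the clauses $\Gamma$, and the triples $(\Gamma,X,b)$, where $X$ occurs in $\Gamma$ and $b\in\{0,1\}$. For each variable $X$ and value $b$, take the set

$$\{X\}\cup\{(\Gamma,X,b):X\text{ occurs in }\Gamma\}.$$

For each clause $\Gamma$ and satisfying assignment $\phi$ of its variables, take the set

$$\{\Gamma\}\cup\{(\Gamma,X,1-\phi(X)):X\text{ occurs in }\Gamma\}.$$

The size bounds are immediate, and a satisfying assignment gives an exact cover by $k$ sets.

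Conversely, each set contains exactly one variable or clause element. So an exact cover, or a cover by at most $k$ sets, chooses exactly one set for each variable and each clause. If it chooses $\phi$ for $\Gamma$, then covering $(\Gamma,X,\phi(X))$ forces it to choose the value $\phi(X)$ for $X$. The chosen values thus satisfy the formula. ∎

**Claim E: The set system gives a gap in the loss.** *Suppose that $k$ is a perfect square, $h_2\ge12k$, and the smallest price $c_0$ is positive. We can construct a number $V$ and a distribution of examples with the following properties. If the formula is satisfiable, some $w$ in the unit ball has expected loss $V$. Otherwise, on independent examples, every learner has expected loss at least $V+c_0$ in every round.*

*Proof.* Identify the sets with the $n$ cheapest features, numbered $1,\dots,n$. Their prices are at most $1/(144k^2)$. All other features will be zero.

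Give each element weight $c_0$. To offset the differences in price, add to each $U_i$ a new *private* element of weight $c_i-c_0$. Draw an element $A$ with probability $9k$ times its weight. These probabilities sum to at most $9k\cdot14k/(144k^2)<1$. With the remaining probability, output the example $(0,0)$. If $A$ was drawn, draw an independent uniform sign $Y$ and output

$$x^{(i)}=\frac Y3\,\mathbf 1[A\in U_i],\qquad y=\frac{Y}{3\sqrt k}.$$

Here $\|x\|_2^2\le7/9$. Predicting $0$ on an element contributes exactly its weight to the expected squared error.

Let $P=\sum_{i\le n}(c_i-c_0)$ and $V=P+kc_0$. For $I\subseteq[n]$, the price of $I$ plus the weight of the private elements it misses is

$$c(I)+\sum_{i\in[n]\setminus I}(c_i-c_0)=P+c_0|I|.\tag{6}$$

If the formula is satisfiable, let $w$ equal $k^{-1/2}$ on an exact cover and $0$ elsewhere. It predicts perfectly, except on the missed private elements, where it predicts $0$. By (6), its expected loss is $V$.

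Otherwise, condition on the past and on the learner's purchase. Let $I$ be the part of the purchase inside $[n]$, and let $\mu$ be the number of original elements that $I$ misses. Adding at most $\mu$ sets completes a cover, so $|I|+\mu\ge k+1$.

When $A$ is a missed element, the learner sees only zeros. Its prediction is then independent of $Y$, and its expected squared error is at least $y^2$. By (6), its expected loss is at least $P+c_0(|I|+\mu)\ge V+c_0$. ∎

**Claim F: A learner detects an inverse polynomial gap.** *Consider a learner with regret $p(d)T^{1-\epsilon}$, where $p$ is a polynomial. Given a distribution of examples, a number $V$ and a gap $\Delta\ge1/\mathrm{poly}(d)$, we can distinguish the following two cases with error at most $\xi$, using $\mathrm{poly}(d)\log(2/\xi)$ rounds of the learner:*

- *some $w$ in the unit ball has expected loss at most $V$;*
- *on independent examples, the learner has expected loss at least $V+\Delta$ in every round.*

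*Proof.* Run the learner on $T=\lceil(3p(d)/\Delta)^{1/\epsilon}\rceil$ independent examples. Its average loss lies in $[0,d+4]$. The expectation of this average is at most $V+\Delta/3$ in the first case and at least $V+\Delta$ in the second. Average $O(d^2\Delta^{-2}\log(2/\xi))$ independent runs and compare with $V+2\Delta/3$. Hoeffding's inequality gives the error bound. ∎

### Summarization

Given a formula, add unused variables until its size $k$ is a perfect square. This multiplies the size by at most four. Find the least $d$ with $h_2(d)\ge12k$.

Then $d\ge12k$ and $h_2(d-1)<12k$, so the hypothesis of the theorem gives $\log d=o(k)$. Every polynomial in $d$, including the time needed to find $d$, is therefore $2^{o(k)}$.

Claims D, E and F decide satisfiability using $2^{o(k)}$ rounds of the learner and $2^{o(k)}$ other work. An SREA would thus contradict rETH. In part 2 we also have $h_2(d)\le24k$ for large $k$, so the total time is $2^{24\gamma k+o(k)}$. This contradicts rETH for a small enough constant $\gamma$, independent of the family. ∎

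If $h_2(d)\ge d^{\Omega(1)}$, then $d=\mathrm{poly}(k)$, and NP ⊄ BPP suffices for part 1. This includes the price $d^{-10}$ of [3], for which $h_2(d)=d$.

## 5 Proper learners

A learner is *proper* if, together with $I_t$, it chooses a vector $w_t$ in the unit ball with $\operatorname{supp}w_t\subseteq I_t$, and then predicts $w_t\cdot x_t$. It may randomize and may buy features that it does not use. The sampling plans of Section 3 need not be proper, since dividing by $p_i$ can leave the unit ball. Requiring properness changes the parameter from $h_2$ to $h_1$.

**Theorem 5.1** *There is a proper learner that, for every price list, has regret $O(d^{5/2}\sqrt{h_1T})$ and takes $2^{O(h_1)}\mathrm{poly}(d,T)$ time per round. Under rETH, both parts of Theorem 4.1 hold for proper learners with $h_1$ in place of $h_2$ throughout.*

### Proof of the upper bound

In Section 3, take $h=h_1$ and $\tau=1/(h+1)$. Define $C$, $\kappa$ and admissibility by the same formulas. Again $|C|\le h$. Replace each sampling plan by a copy of the fixed plan that, with probability $\kappa$, also buys all other features. Every plan is now proper. Only Claim A needs a new proof.

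Given $w$ with support $S$, call $i\in S\setminus C$ light if $\sigma_i|w_i|\le c_i/8$. Let $H$ be the rest of $S$. For $i\in H\setminus C$, inequality (2) gives $\operatorname{rk}(i)\le64w_i^2/\tau^2$, so $H$ is admissible. If $H=S$, use its fixed plan.

Otherwise, let $w'$ be the restriction of $w$ to $H$. The function $\sqrt{Q_M(v)}$ is a seminorm of $\bar v$. On the unit ball it is at most $1+\sum_i\sigma_i|v_i|\le2$. The triangle inequality therefore gives

$$Q_M(w')-Q_M(w)\le4\sum_{i\in S\setminus H}\sigma_i|w_i|\le\tfrac12c(S\setminus H).$$

The new plan of $H$ buys everything with probability at least $\kappa$, and

$$L_M(\pi)\le Q_M(w')+\delta+c(H)+\kappa d\le F_M(w)+\delta-\tau/2+\tau/4.$$

This proves Claim A. Claims B and C apply unchanged, now with $1/\kappa=4d(h_1+1)$.

### Proof of the lower bound

Take the set system of Claim D, without private elements, and suppose that $h_1\ge63k$. Identify its sets with the $n\le7k$ cheapest features, whose total price is at most $1/9$. Let $c_0$ be the smallest price. All other features will be zero.

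For $\rho\in(0,1/3]$, mix the following two kinds of example with equal probabilities:

- $x^{(i)}=\sqrt{c_i}$ for $i\le n$, and $y=3\rho$;
- $x^{(i)}=\rho\sqrt{c_0/c_i}\,\mathbf 1[A\in U_i]$ for $i\le n$, and $y=\sqrt{c_0}$, where $A$ is a uniformly random element.

Both satisfy the norm bounds. The first kind pins down the nonzero coefficients of a good predictor. The second checks that its support is an exact cover.

Consider $w$ in the unit ball. We may assume that its support $S$ lies in $[n]$, since other coordinates only add cost. Put $r=\sum_i\sqrt{c_i}\,w_i$ and $\lambda_i=\rho w_i/\sqrt{c_i}$. The expected loss of $w$ is

$$\tfrac12(3\rho-r)^2+c(S)+\frac{c_0}{2m}\sum_a\Big(\sum_{i:a\in U_i}\lambda_i-1\Big)^2.$$

Since $\sum_{i\in S}c_i(1-\lambda_i)^2=c(S)-2\rho r+\rho^2\|w\|_2^2$, this equals $3\rho^2$ plus the following sum of nonnegative terms:

$$\tfrac12(r-\rho)^2+\rho^2(1-\|w\|_2^2)+\sum_{i\in S}c_i(1-\lambda_i)^2+\frac{c_0}{2m}\sum_a\Big(\sum_{i:a\in U_i}\lambda_i-1\Big)^2.\tag{7}$$

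Suppose that the formula is unsatisfiable. Then some element $a$ lies in $\nu\ne1$ of the sets indexed by $S$, where $\nu\le7$. Write

$$\nu-1=\Big(\sum_{i:a\in U_i}\lambda_i-1\Big)+\sum_{i\in S:\,a\in U_i}(1-\lambda_i).$$

The right side has at most eight bracketed terms, so their squares sum to at least $1/8$. Each square occurs in (7) with coefficient at least $c_0/(2m)$. Thus (7) is at least $c_0/(16m)$ for every $w$ and $\rho$. A proper learner chooses $w_t$ before seeing the example, so its expected loss in every round is at least $3\rho^2+c_0/(16m)$.

Suppose instead that the formula is satisfiable, and let $S$ index an exact cover. Put $\rho_*=\sqrt{c(S)}\in[\sqrt{c_0},1/3]$. Let $w_i=\sqrt{c_i}/\rho_*$ on $S$ and $w_i=0$ elsewhere. Then $\|w\|_2=1$, $r=\rho_*$, and $\lambda_i=\rho/\rho_*$ on $S$. Hence (7) equals

$$\Big(\frac32+\frac{c_0}{2\rho_*^2}\Big)(\rho-\rho_*)^2\le2(\rho-\rho_*)^2.$$

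We do not know $\rho_*$, so we try $\rho=j/(3J)$ for $j=1,\dots,J$, where $J=\lceil3\sqrt{m/c_0}\rceil=\mathrm{poly}(d)$. For one of these values, (7) is at most $c_0/(32m)$.

Round the examples toward zero to $O(\log d)$ bits, so that the expected loss of every $w$ in the unit ball changes by at most $c_0/(128m)$. For each value of $\rho$, apply Claim F with

$$V=3\rho^2+\frac{5c_0}{128m},\qquad\Delta=\frac{c_0}{64m},\qquad\xi=\frac1{3J}.$$

Answer "satisfiable" if some test reports the first case. This is correct with probability at least $2/3$ and uses $\mathrm{poly}(d)$ rounds. The final argument of Section 4 now applies, with the least $d$ such that $h_1(d)\ge63k$. ∎

Substituting (1) into the three theorems gives the thresholds.

**Corollary 5.2** *Consider a price family in which all $d$ prices equal $c(d)$.*

- *An SREA exists if $c(d)=\Omega(1/\log^2d)$. Under rETH, none exists if $c(d)=o(1/\log^2d)$.*
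- *A proper SREA exists if $c(d)=\Omega(1/\log d)$. Under rETH, none exists if $c(d)=o(1/\log d)$.*
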